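\documentclass[a4paper]{article}
\usepackage{fullpage,times,parskip,paralist}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Zero}{\overline{\mathbf{0}}}
\newcommand{\One}{\overline{\mathbf{1}}}
\newcommand{\En}{\mathit{En}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\Cyc}{\mathsf{Loop}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\Dissect}{\mathsf{Dissect}}
\newcommand{\Elim}{\mathsf{Eliminate}}
\newcommand{\Summarize}{\mathsf{Summarize}}
\newcommand{\pto}{\rightsquigarrow}

\title{A Simpler Proof for Same-Context Algebraic Path Queries\\
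in RSMs with Constant Treewidth and Bounded Stack Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive state machines (RSMs) with weights from a semiring are a common model
for interprocedural analysis. Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal
studied same-context path queries, under a bound $h$ on the stack height, in
single-entry single-exit RSMs of constant treewidth with $n$ nodes and $b$ boxes.
They showed that after $O(n\log n+h\cdot b\log n)$ preprocessing, pair queries
take $O(\log n)$ time and single-source queries $O(n)$ time in linear space, and
pair queries take $O(1)$ time in $O(n\log n)$ space. Their proof is built on a
dynamic data structure for weight updates.

We give a short proof that uses only Gaussian elimination in a fixed order.
The order puts the call and return nodes near the end, so that only a short final
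part of the elimination is repeated for each stack height. All three query bounds
then follow by cutting a path where it leaves or enters a subtree. The proof works
in every semiring with countable sums, idempotent or not, when sum, product and
closure have unit cost. It also lowers the preprocessing time to
$O(n\log n+h\cdot b)$.
\end{abstract}

\section{Introduction}

\noindent{\em RSMs and algebraic path properties.}
A recursive state machine~\cite{Alur05} describes a program by one component state
machine (CSM) for each method, with boxes standing for calls. When the edges carry
weights from a semiring, the \emph{distance} between two program points is the sum,
over all executions between them, of the product of the weights on the execution.
Reachability, shortest paths and distributive dataflow problems have this form.
A \emph{same-context} query concerns executions that begin and end with an empty
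stack. Throughout, every CSM has one entry and one exit.

\smallskip\noindent{\em The theorem and its known proof.}
Structured programs have control flow graphs of constant treewidth~\cite{Thorup98}.
The main theorem of Chatterjee, Ibsen-Jensen, Pavlogiannis and
Goyal~\cite[Theorem~3]{CIPG15} uses this to answer same-context queries for stack
height at most $h$ within the bounds of Table~\ref{tab:main}. Their proof has three
layers. The first is a dynamic data structure on a balanced tree decomposition, with
algorithms for preprocessing, updating and querying. The second is a worklist
computation that passes the distances of callees to their callers as updates. The
third supplies the remaining queries. It extends a lemma of~\cite{CZ00} to find the
distances inside bags, and adds a traversal for single-source queries and a further
dynamic program for constant-time queries.

\begin{table}[h]
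\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c||c|c|c|}
\hline
Preprocessing in \cite{CIPG15} & Preprocessing in Theorem~\ref{thm:main} & Space & Single-source & Pair\\
\hline
$O(n\log n+h\cdot b\log n)$ & $O(n\log n+h\cdot b)$ & $O(n)$ & $O(n)$ & $O(\log n)$\\
\hline
$O(n\log n+h\cdot b\log n)$ & $O(n\log n+h\cdot b)$ & $O(n\log n)$ & $O(n)$ & $O(1)$\\
\hline
\end{tabular}
\caption{Same-context queries with stack height at most $h$, in RSMs of constant
treewidth with $n$ nodes and $b$ boxes. Semiring operations have unit cost.}
\label{tab:main}
\end{table}

\smallskip\noindent{\em Our contributions.}
We prove the whole theorem (Theorem~\ref{thm:main}) with fewer ingredients.
\begin{compactenum}
\item \emph{(No dynamic data structure).} The edges whose weights depend on the
stack height are known in advance. We therefore eliminate their endpoints late, and
for each height we rerun the end of the elimination. There is no update algorithm,
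and no tracking of which distances have changed.
\item \emph{(One argument for all queries).} Three immediate equations
(Lemma~\ref{lem:cut}) give the distances inside bags, the single-source query and the
pair query. The constant-time query is the logarithmic one with two vectors stored in
advance.
\item \emph{(Less imported).} The only algorithms we cite compute an ordinary tree
decomposition and lowest common ancestors. We use neither balanced tree
decompositions nor the results of~\cite{CZ00} as a black box.
\end{compactenum}

\smallskip\noindent{\em Technical contribution.}
The elimination order comes from a recursion on separators. It is standard to let
each step halve both the current piece and its boundary. We let it halve a third set,
namely the call and return nodes in the piece. In a CSM with $b_i$ boxes, these nodes
then have only $O(b_i)$ ancestors altogether, and all other nodes can be eliminated
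before any call weight is known.

\smallskip\noindent{\em Two byproducts.}
Each additional unit of stack height costs $O(b)$ instead of $O(b\log n)$.
Moreover, we count every path exactly once. The constant-time query of~\cite{CIPG15}
counts a path once for each of its visits to a separating bag. This is harmless in
the applications considered there, where the semiring sum is idempotent, but our
proof does not need idempotence.

\subsection{Related Work}

\noindent{\em Interprocedural analysis.}
We keep the outer iteration of~\cite{CIPG15}, with one round for each stack height,
and our local weights are close to the weights of its $\mathsf U$-shaped paths. Its
journal version is~\cite{CGGIP19}, and sharper bounds for IFDS problems appear
in~\cite{CGIP20}. The simplest other route to constant-time queries that we know is
due to Conrado, Goharshady, Kochekov, Tsai and Zaher~\cite{CGKTZ23,Kochekov26}. It
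computes the distances inside bags and then uses a centroid decomposition, with
$O(n\log n)$ preprocessing. That argument assumes idempotence, and does not give the
linear-space variant or the dependence on $h$. Lal and Reps~\cite{LR06} already
re-evaluate only those parts of a path expression that are affected by changes in
callees.

\smallskip\noindent{\em Elimination.}
Our algebraic tools are classical. Gaussian elimination for path problems is
developed in~\cite{BC75,Tarjan81}; see~\cite{SKF26} for a recent sparse solver over
semirings. Ordering nodes by separators is nested dissection~\cite{George73,LRT79}.
Lemma~\ref{lem:cut} is a path version of Conway's block formula for the closure of a
matrix~\cite{Conway71} and of Takahashi's equations for the inverse of a sparse
matrix (see~\cite{ET75}). Route planning algorithms answer queries by climbing an
elimination tree~\cite{DSW16}, or by combining stored labels at a lowest common
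ancestor~\cite{Ouyang18}. Distances are expressed as products along a tree
decomposition in~\cite{CZ00}.

\smallskip\noindent{\em Treewidth of graphs.}
Lemma~\ref{lem:sep} is the separator lemma of Robertson and Seymour~\cite{RS86}.
Splitting both a piece and its boundary is the usual way to obtain small depth
together with constant width~\cite{Reed92}. Such balancing is also possible in linear
time~\cite{BH98}; we do not try to lower the term $n\log n$. What we add to these
tools is the choice of the order, and the observation that they then suffice for the
entire theorem.

\section{Definitions}
This section fixes the model and states the two results that we cite.

\subsection{Semirings}

\begin{definition}[Semirings]\label{def:semiring}
In a \emph{partially complete semiring} $(\Sigma,\oplus,\otimes,\Zero,\One)$, every
countable family has a sum $\bigoplus$, which is unchanged by reordering and
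regrouping the terms. The empty sum is $\Zero$. The product $\otimes$ is associative,
has unit $\One$, and distributes on both sides over countable sums, including the
empty one. The \emph{closure} of $s\in\Sigma$ is $s^*=\bigoplus_{j\ge0}s^j$.
\end{definition}

The definition in~\cite{CIPG15} lists only the fixed-point equations of $s^*$, but the
proofs there use $s^*$ as this sum, to account for repeated cycles. We do not assume
that $\oplus$ is idempotent or that $\otimes$ is commutative. As in~\cite{CIPG15},
\emph{time} counts machine operations and applications of $\oplus$, $\otimes$ and
${}^*$. An element of $\Sigma$ takes unit space.

\subsection{Graphs and tree decompositions}

\begin{definition}[Paths and distances]
Let $G=(V,E)$ be a finite directed graph with edge weights in $\Sigma$. A \emph{path}
$x_0\pto x_m$ is a sequence $x_0,\dots,x_m$, with $m\ge0$ and repetitions allowed, in
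which each $(x_{j-1},x_j)$ is an edge. Its \emph{inner nodes} are $x_1,\dots,x_{m-1}$.
Its weight is the product of its edge weights in order, or $\One$ if $m=0$. The
\emph{total weight} of a set of paths is the sum of their weights. The
\emph{distance} $d(u,v)$ is the total weight of all paths $u\pto v$.
\end{definition}

We write $d[X,Y]$ for the matrix of distances from $X\subseteq V$ to $Y\subseteq V$.
Adjacency and connected components ignore the directions of edges. The \emph{boundary}
$\partial C$ of a set $C\subseteq V$ consists of the nodes outside $C$ that are
adjacent to a node of $C$.

\begin{definition}[Treewidth]
A \emph{tree decomposition} of $G$ is a tree of subsets of $V$, called \emph{bags}, in
which the two ends of each edge share a bag, and the bags containing any given node
form a nonempty subtree. The \emph{treewidth} of $G$ is at most $t$ if some tree
decomposition has only bags of size at most $t+1$.
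\end{definition}

From now on $t$ is a constant. A graph with $n$ nodes and treewidth at most $t$ has
$O(n)$ edges, and its subgraphs also have treewidth at most $t$.

\begin{theorem}\label{thm:cited}
(1)~For a graph of treewidth at most $t$, a tree decomposition with bags of size at
most $t+1$ can be computed in linear time~\cite{Bodlaender96}.
(2)~After linear-time preprocessing of a rooted tree, the lowest common ancestor (LCA)
of any two nodes can be found in constant time~\cite{HT84}.
\end{theorem}

\begin{definition}[Elimination trees]
An \emph{elimination tree} of $G$ is a rooted tree with node set $V$ such that, for
every edge of $G$, one end is an ancestor of the other. Every node counts as its own
ancestor and descendant. We write $p(v)$ for the parent of $v$ and $T_v$ for the set of
its descendants, and we put $N_v=\partial T_v$ and $B_v=N_v\cup\{v\}$.
\end{definition}

By this definition, $N_v$ consists of proper ancestors of $v$. If $v$ is not the root,
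each of them is $p(v)$, or else lies outside $T_{p(v)}$ and is adjacent to it. Hence
\begin{equation}\label{eq:nest}
N_v\subseteq B_{p(v)}.
\end{equation}

\subsection{Recursive state machines}

\begin{definition}[RSMs]
An \emph{RSM} consists of CSMs $A_1,\dots,A_k$. The CSM $A_i$ has $n_i$ nodes and $b_i$
\emph{boxes}, and each box $\beta$ names a callee $Y(\beta)\in\{1,\dots,k\}$. Among the
nodes of $A_i$ are an \emph{entry} $\En_i$, an \emph{exit} $\Ex_i$, and for each box
$\beta$ a \emph{call node} $c_\beta$ and a \emph{return node} $r_\beta$, all distinct.
The nodes are joined by \emph{internal edges} with weights in $\Sigma$. No internal edge
leaves an exit or call node, or enters an entry or return node. The \emph{control flow
graph} $G_i$ has the internal edges of $A_i$ and one \emph{box edge}
$(c_\beta,r_\beta)$ for each box. The treewidth of the RSM is the largest treewidth of
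a $G_i$. We put $n=\sum_i n_i$ and $b=\sum_i b_i$.
\end{definition}

\noindent{\bf Executions.}
A \emph{configuration} $(v,L)$ consists of a node $v$ and a stack $L$ of boxes. An
\emph{execution} is a finite sequence of configurations linked by steps of three kinds:
\begin{compactitem}
\item from $(x,L)$ to $(y,L)$ along an internal edge $(x,y)$, with the weight of that edge;
\item from $(c_\beta,L)$ to $(\En_{Y(\beta)},L\beta)$, with weight $\One$;
\item from $(\Ex_{Y(\beta)},L\beta)$ to $(r_\beta,L)$, with weight $\One$.
\end{compactitem}
Its weight is the product of the weights of its steps, and its \emph{height} is the
length of its longest stack.

\smallskip\noindent{\bf The problem.}
For nodes $u,v$ of one CSM, let $d(u,v,h)$ be the total weight of the executions from
$(u,\emptyset)$ to $(v,\emptyset)$ of height at most $h$. The RSM and $h$ are given for
preprocessing. A same-context \emph{pair query} asks for $d(u,v,h)$. A same-context
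\emph{single-source query} asks for these values for one $u$ and all $v$ in its CSM.

\begin{remark}
In~\cite{CIPG15}, each step of the second or third kind is merged with the internal edge
before it. This changes neither weights nor heights. Our version also allows call and
exit nodes in queries.
\end{remark}

\section{Static Algorithms for Ordering, Eliminating and Querying}\label{sec:graph}

In this section $G=(V,E)$ is a single graph with $n$ nodes and treewidth at most $t$. It
comes with two distinct nodes $\En,\Ex$ and a set $F\subseteq E$ of \emph{variable
edges}, whose weights will be supplied later. Let $Z$ be the set of endpoints of the
variable edges. We first build an elimination tree, then eliminate along it, and finally
answer queries. We begin with the standard separator lemma.

\begin{lemma}[Halving]\label{lem:sep}
Given a graph $H$ of treewidth at most $t$ and a set $W$ of its nodes, one can find in
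linear time a set $S$ of at most $t+1$ nodes that \emph{halves} $W$, meaning that each
component of $H-S$ contains at most $|W|/2$ nodes of $W$.
\end{lemma}
\begin{proof}
We may assume $W\neq\emptyset$. Root the decomposition of Theorem~\ref{thm:cited}(1), and
charge each node of $W$ to the topmost bag containing it. Let $S$ be a deepest bag whose
subtree has charge more than $|W|/2$. The bags meeting a component of $H-S$ form a
connected part of the tree that avoids $S$. So they lie in the subtree of one child of
$S$, or outside the subtree of $S$. Each of these regions has charge at most $|W|/2$.
\end{proof}

\noindent{\bf Informal description of ordering.}
We make $\Ex$ the root and $\En$ its only child, and call $\Dissect(C,\En)$ for every
component $C$ of $G-\{\En,\Ex\}$. Each call places a few separator nodes in the tree and
recurses on what remains.

\begin{algorithm}[H]
\small\DontPrintSemicolon
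\caption{$\Dissect(C,q)$}
\KwIn{A nonempty connected set $C$ of unplaced nodes, and a placed node $q$}
Let $H$ be the graph on $C\cup\partial C$ formed by the edges with an end in $C$\;
Let $S$ be the union of three sets from Lemma~\ref{lem:sep} that halve $C$, $\partial C$ and $C\cap Z$ in $H$\;
Hang the nodes of $S\cap C$ below $q$ as a chain, and let $q'$ be the lowest of them\;
\lForEach{component $C'$ of $G[C\setminus S]$}{$\Dissect(C',q')$}
\end{algorithm}

\begin{lemma}\label{lem:tree}
The construction yields an elimination tree, together with the sets $N_v$, in
$O(n\log n)$ time and $O(n)$ space. The tree has height $O(\log n)$, every $N_v$ has size
$O(1)$, and the set $K$ of all ancestors of nodes in $Z\cup\{\En\}$ has size $O(|F|+1)$.
\end{lemma}
\begin{proof}
Put $\sigma=3(t+1)$, so that $|S|\le\sigma$. Each $C'$ lies in one component $D$ of $H-S$.
A node of $\partial C'$ that is not in $S$ lies in $D$. It cannot lie in $C$, since it
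would then belong to $C'$. Therefore
\[
|C'|\le |C|/2,\qquad |C'\cap Z|\le|C\cap Z|/2,\qquad
\partial C'\subseteq S\cup(D\cap\partial C).
\]
By the first relation $C'\ne C$, so the chain is nonempty. The same relation bounds the
depth of the recursion, and hence the height of the tree, by $O(\log n)$.

By the second relation, the nonempty sets $C\cap Z$ of different calls are disjoint or
strictly nested. Such a family of subsets of $Z$ has at most $2|Z|$ members. Every node of
$K\setminus\{\En,\Ex\}$ is in the chain of one of these calls, so
$|K|\le 2+2\sigma|Z|$.

The third relation gives $|\partial C'|\le\sigma+|\partial C|/2$ and
$\partial C'\subseteq(S\cap C)\cup\partial C$. Initially
$\partial C\subseteq\{\En,\Ex\}$, so in every call $\partial C$ consists of at most
$2\sigma$ ancestors of $q$. For $v$ in the chain, $T_v$ is $C$ without the chain nodes above
$v$. Thus $N_v$ consists of at most $3\sigma$ ancestors of $v$. In particular every
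neighbor of $v$ is a descendant or an ancestor of $v$, so we have an elimination tree.

Since $H$ has $O(|C|)$ nodes and edges, a call takes $O(|C|)$ time and space apart from its
recursive calls, including the computation of $N_v$ for its chain. The sets $C$ at one depth
are disjoint, and their sizes at least halve along the recursion. This gives the time and
space bounds.
\end{proof}

\noindent{\bf Informal description of eliminating.}
For a node $v$ and a node $x\notin T_v$ we define three \emph{local weights}:
\begin{compactitem}
\item $\Cyc(v)$ is the total weight of the paths $v\pto v$ with all nodes in $T_v$;
\item $\Out(v,x)$ is the total weight of the paths $v\pto x$ with all inner nodes in $T_v$;
\item $\In(x,v)$ is the total weight of the paths $x\pto v$ with all inner nodes in $T_v$.
\end{compactitem}
The last two are $\Zero$ unless $x\in N_v$. We compute the local weights by Gaussian
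elimination on a table $w$. Initially $w(x,y)$ is the weight of the edge $(x,y)$, or $\Zero$
if there is no such edge.

\begin{algorithm}[H]
\small\DontPrintSemicolon
\caption{$\Elim(v)$}
$\Cyc(v)\leftarrow w(v,v)^*$\;
\lForEach{$x\in N_v$}{$\Out(v,x)\leftarrow \Cyc(v)\otimes w(v,x)$ and $\In(x,v)\leftarrow w(x,v)\otimes\Cyc(v)$}
\lForEach{$x,y\in N_v$}{$w(x,y)\leftarrow w(x,y)\oplus\big(w(x,v)\otimes\Out(v,y)\big)$}
\end{algorithm}

Every edge, and every entry that is used, has both ends $x,y$ in some $B_v$. If $x$ is the
lower end, then applying~\eqref{eq:nest} from $v$ up to $x$ shows $y\in B_x$. So we store
$w(x,y)$ and $w(y,x)$, for $y\in B_x$, in a constant-size \emph{record} at $x$. The table
then takes $O(n)$ space, and $\Elim$ takes $O(1)$ time.

\begin{lemma}\label{lem:elim}
Calling $\Elim$ on all nodes, in any order in which children precede their parents,
computes all local weights.
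\end{lemma}
\begin{proof}
Let $X$ be the set of nodes eliminated so far. We show that for $x,y\notin X$ the entry
$w(x,y)$ is the total weight of the paths $x\pto y$ that have at least one edge and all inner
nodes in $X$. This holds for $X=\emptyset$.

Let $v$ be the next node and $X'=X\cup\{v\}$. The set $X'$ contains $T_v$ and is disjoint
from its boundary $N_v$. So a path that starts or ends at $v$ has its inner nodes in $X'$ if
and only if it has them in $T_v$. Cutting such paths at every visit to $v$ shows that
lines~1 and~2 assign the correct values.

For $x,y\notin X'$, passing from $X$ to $X'$ admits the additional paths $x\pto y$ that visit
$v$. These have all inner nodes in $T_v$, so they exist only if $x,y\in N_v$. Cutting at the
first visit to $v$ shows that their total weight is $w(x,v)\otimes\Out(v,y)$, which is what
line~3 adds.
\end{proof}

The freedom to choose the order in Lemma~\ref{lem:elim} replaces the dynamic data structure.

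\begin{lemma}\label{lem:eval}
Given the tree, and after $O(n)$ time of preparation, the distance $d(\En,\Ex)$ can be
computed for any weights on $F$ in $O(|F|+1)$ time.
\end{lemma}
\begin{proof}
The set $K$ is closed under ancestors, so we may eliminate $V\setminus K$ first. During this
phase, an entry $w(x,y)$ with $x,y\in K$ only has terms added to it, and influences no other
value. All variable edges have both ends in $K$. Hence their weights may be added to $w$ after
this phase instead of before it.

To prepare, give $F$ the weights $\Zero$, eliminate $V\setminus K$, and save the records of
$K$. Given weights on $F$, copy the saved records, add the weights, and eliminate $K$. This
takes $O(|K|+|F|)=O(|F|+1)$ time. Finally, $T_{\En}=V\setminus\{\Ex\}$ and $T_{\Ex}=V$, so
cutting at the first visit to $\Ex$ gives $d(\En,\Ex)=\Out(\En,\Ex)\otimes\Cyc(\Ex)$.
\end{proof}

\noindent{\bf Informal description of querying.}
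Now fix the weights on $F$, and compute all local weights in $O(n)$ time. Every query is
answered by repeatedly replacing an endpoint $v$ by the nodes of $N_v$, as follows.

\begin{lemma}\label{lem:cut}
For every node $v$ and every $z\notin T_v$,
\begin{align}
d(v,z)&=\textstyle\bigoplus_{x\in N_v}\Out(v,x)\otimes d(x,z),\label{eq:out}\\
d(z,v)&=\textstyle\bigoplus_{x\in N_v}d(z,x)\otimes\In(x,v).\label{eq:in}
\end{align}
Moreover, for every node $v$,
\begin{equation}\label{eq:loop}
d(v,v)=\Cyc(v)\oplus\textstyle\bigoplus_{x\in N_v}\Out(v,x)\otimes d(x,v).
\end{equation}
\end{lemma}
\begin{proof}
For~\eqref{eq:out} and~\eqref{eq:loop}, cut each path at its first node $x$ outside $T_v$.
In~\eqref{eq:loop}, the paths without such a node contribute $\Cyc(v)$.
For~\eqref{eq:in}, cut each path at its last node outside $T_v$.
\end{proof}

\noindent{\bf Distances inside the sets $B_v$.}
We compute all matrices $d[B_v,B_v]$, parents before children. At the root $N_v$ is empty, and
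elsewhere $d[N_v,N_v]$ is already known by~\eqref{eq:nest}. Equations~\eqref{eq:out}
and~\eqref{eq:in} give $d(v,z)$ and $d(z,v)$ for $z\in N_v$, and then~\eqref{eq:loop} gives
$d(v,v)$. This takes $O(n)$ time and space in total.

\smallskip\noindent{\bf Pair queries.}
Let $c$ be a node other than the root. Let $P_c$ be the $B_c\times B_{p(c)}$ matrix whose row
$c$ is $\Out(c,\cdot)$ and whose row $x$, for $x\in N_c$, is the unit vector at $x$. Let $Q_c$
be the $B_{p(c)}\times B_c$ matrix whose column $c$ is $\In(\cdot,c)$ and whose column $x$, for
$x\in N_c$, is the unit vector at $x$. For every set $X$ disjoint from $T_c$,
equations~\eqref{eq:out} and~\eqref{eq:in} say that
\begin{equation}\label{eq:matrix}
d[B_c,X]=P_c\otimes d[B_{p(c)},X],\qquad d[X,B_c]=d[X,B_{p(c)}]\otimes Q_c .
\end{equation}
For each ancestor $c$ of a node $u$, define a row vector $\Up(u,c)$ and a column vector
$\Down(u,c)$, both indexed by $B_c$. For $c=u$ they are the unit vectors at $u$, and
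\[
\Up(u,p(c))=\Up(u,c)\otimes P_c,\qquad \Down(u,p(c))=Q_c\otimes\Down(u,c).
\]

\begin{lemma}\label{lem:pair}
If $a$ is the LCA of $u$ and $v$, then $d(u,v)=\Up(u,a)\otimes d[B_a,B_a]\otimes\Down(v,a)$.
\end{lemma}
\begin{proof}
Every node $c\neq a$ on the tree path from $u$ to $a$ has $v\notin T_c$. Applying the first
equation of~\eqref{eq:matrix} at these nodes, with $X=\{v\}$, gives
$d(u,v)=\Up(u,a)\otimes d[B_a,\{v\}]$. Every node $c\neq a$ on the tree path from $v$ to $a$ has
$B_a\cap T_c=\emptyset$. Applying the second equation at these nodes, with $X=B_a$, gives
$d[B_a,\{v\}]=d[B_a,B_a]\otimes\Down(v,a)$.
\end{proof}

All these vectors and matrices have constant size, and Theorem~\ref{thm:cited}(2) finds $a$ in
constant time. If we compute the two vectors when they are needed, a query takes $O(\log n)$
time. Alternatively, each node stores its vectors for all its ancestors, in an array indexed by
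depth. This takes $O(n\log n)$ time and space, and then a query takes $O(1)$ time.

\smallskip\noindent{\bf Single-source queries.}
Given $u$, we find $d(u,v)$ for the ancestors $v$ of $u$ by pair queries, in $O(\log^2 n)$ time.
We then visit the other nodes $v$, parents before children. Each of them has $u\notin T_v$,
so~\eqref{eq:in} gives $d(u,v)$ in constant time from values already found. The total time is
$O(n)$.

Together with Lemmas~\ref{lem:tree} and~\ref{lem:eval}, this proves the following.

\begin{theorem}\label{thm:graph}
Let $G$ be a graph of constant treewidth with $n$ nodes, weighted in a partially complete
semiring, with distinct nodes $\En,\Ex$ and variable edges $F$. After $O(n\log n)$ time of
preparation in $O(n)$ space:
\begin{compactenum}
\item for any weights on $F$, the distance $d(\En,\Ex)$ can be computed in $O(|F|+1)$ time;
\item for fixed weights on $F$, after $O(n)$ further time and space, pair queries take
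$O(\log n)$ time and single-source queries take $O(n)$ time;
\item for fixed weights on $F$, after $O(n\log n)$ further time and space, pair queries take
$O(1)$ time.
\end{compactenum}
\end{theorem}

\section{Algorithm for RSMs of Constant Treewidth}

We apply Theorem~\ref{thm:graph} to each $G_i$, with the box edges as the variable edges. For
$s\in\Sigma^k$, let $G_i(s)$ be the graph $G_i$ in which the edge of each box $\beta$ has weight
$s_{Y(\beta)}$. Define vectors $s^{(0)},s^{(1)},\ldots\in\Sigma^k$ by
\[
s^{(0)}_i=\Zero,\qquad
s^{(\ell+1)}_i=\text{the distance from $\En_i$ to $\Ex_i$ in }G_i(s^{(\ell)}).
\]

\begin{lemma}\label{lem:rsm}
For all $\ell\geq0$ and all nodes $u,v$ of $A_i$, the value $d(u,v,\ell)$ is the distance from $u$
to $v$ in $G_i(s^{(\ell)})$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. The executions of height $0$ are the paths without box edges, and all
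other paths of $G_i(s^{(0)})$ have weight $\Zero$.

Now cut an execution from $(u,\emptyset)$ to $(v,\emptyset)$ of height at most $\ell+1$ at its
configurations with empty stack. Each part is an internal edge or a complete call of a box $\beta$.
A complete call pushes $\beta$, runs above $\beta$ an arbitrary execution from
$(\En_{Y(\beta)},\emptyset)$ to $(\Ex_{Y(\beta)},\emptyset)$ of height at most $\ell$, and pops
$\beta$. By induction, the complete calls of $\beta$ have total weight $s^{(\ell+1)}_{Y(\beta)}$.
The executions thus correspond bijectively to the paths $u\pto v$ of $G_i$ with a complete call
chosen for each traversal of a box edge. Distributivity gives the claim.
\end{proof}

\noindent{\bf Algorithm $\Summarize$.}
It remains to compute $s^{(h)}$, which we do directly from its definition. A CSM without boxes has
$s^{(\ell)}_i=s^{(1)}_i$ for all $\ell\ge1$, so we drop it after the first round.

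\begin{algorithm}[H]
\small\DontPrintSemicolon
\caption{$\Summarize$}
\KwIn{An RSM with control flow graphs $G_1,\dots,G_k$, and a height $h$}
Prepare each $G_i$ as in Theorem~\ref{thm:graph}, with $\En_i$, $\Ex_i$ and its box edges\;
$s\leftarrow(\Zero,\dots,\Zero)$ and $I\leftarrow\{1,\dots,k\}$\;
\For{$\ell\leftarrow1$ \KwTo $h$, stopping early if $I=\emptyset$}{
  \lForEach{$i\in I$}{$s'_i\leftarrow$ the distance from $\En_i$ to $\Ex_i$ in $G_i(s)$, by Theorem~\ref{thm:graph}(1)}
  \lForEach{$i\in I$}{$s_i\leftarrow s'_i$}
  $I\leftarrow\{i\in I: b_i>0\}$\;
}
Preprocess each $G_i(s)$ for queries, by Theorem~\ref{thm:graph}(2) or (3)\;
\end{algorithm}

We arrive at the main theorem. It is Theorem~3 of~\cite{CIPG15}, with $h\cdot b_i$ in place of
$h\cdot b_i\log n_i$.

\begin{theorem}\label{thm:main}
Consider a single-entry single-exit RSM of constant treewidth over a partially complete semiring
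(Definition~\ref{def:semiring}), whose CSM $A_i$ has $n_i$ nodes and $b_i$ boxes, and a bound $h$ on
the stack height. After $O\big(\sum_{i=1}^k(n_i\log n_i+h\cdot b_i)\big)$ preprocessing time,
same-context queries in $A_i$ for height at most $h$ can be answered as follows.
\begin{compactenum}
\item With $O(n)$ space, pair queries take $O(\log n_i)$ time and single-source queries take
$O(n_i)$ time.
\item With $O\big(\sum_{i=1}^k n_i\log n_i\big)$ space, pair queries take $O(1)$ time.
\end{compactenum}
\end{theorem}
\begin{proof}
Round $\ell$ of $\Summarize$ turns $s^{(\ell-1)}$ into $s^{(\ell)}$, and the loop stops early only if
no value can change any more. So it ends with $s=s^{(h)}$. By Lemma~\ref{lem:rsm}, the queries ask
for distances in the graphs $G_i(s)$, and Theorem~\ref{thm:graph} gives the query times and the
space bounds.

The first and last lines take $O(\sum_i n_i\log n_i)$ time. The first round takes $O(k+b)=O(n)$
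time. In every later round each $i\in I$ has $b_i\geq1$, so the round takes $O(b)$ time.
\end{proof}

\noindent{\bf Shortest paths.}
Take the semiring $(\mathbb R_{\ge0}\cup\{\infty\},\inf,+,\infty,0)$, and an execution that begins
and ends with an empty stack. If its height exceeds $k$, it contains two nested calls of the same
CSM. Replacing the outer run of that CSM by the inner one removes steps and does not increase the
weight. So, as in~\cite{CIPG15}, the bound $h=k$ loses nothing.

\begin{corollary}[Shortest paths]
In single-entry single-exit RSMs of constant treewidth with nonnegative weights and unit-cost
arithmetic, same-context shortest path distances with unbounded stack height can be queried within
the time and space bounds of Theorem~\ref{thm:main}, after
$O\big(\sum_{i=1}^k(n_i\log n_i+k\cdot b_i)\big)$ preprocessing time.
\end{corollary}

\section{Conclusions}
For single-entry single-exit RSMs of constant treewidth, the bounds of~\cite{CIPG15} on same-context
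queries of bounded height follow from Gaussian elimination along one suitably chosen tree. The same
choice of tree removes a logarithmic factor from the dependence on the stack height. The argument
relies on knowing the variable edges in advance. The data structure of~\cite{CIPG15} also supports
updates to arbitrary edges, which is useful in its own right but is not needed for this theorem.

\begin{thebibliography}{99}\small

\bibitem{Alur05}
R.~Alur, M.~Benedikt, K.~Etessami, P.~Godefroid, T.~Reps, and M.~Yannakakis.
Analysis of recursive state machines. {\em ACM Trans. Program. Lang. Syst.}, 2005.

\bibitem{Thorup98}
M.~Thorup. All structured programs have small tree width and good register allocation.
{\em Information and Computation}, 1998.

\bibitem{CIPG15}
K.~Chatterjee, R.~Ibsen-Jensen, A.~Pavlogiannis, and P.~Goyal.
Faster algorithms for algebraic path properties in RSMs with constant treewidth.
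arXiv:1410.7724, 2014. Conference version in {\em POPL}, 2015. Our references are to the arXiv text.

\bibitem{CZ00}
S.~Chaudhuri and C.~D. Zaroliagis. Shortest paths in digraphs of small treewidth.
Part~I: Sequential algorithms. {\em Algorithmica}, 2000.

\bibitem{CGGIP19}
K.~Chatterjee, A.~K. Goharshady, P.~Goyal, R.~Ibsen-Jensen, and A.~Pavlogiannis.
Faster algorithms for dynamic algebraic queries in basic RSMs with constant treewidth.
{\em ACM Trans. Program. Lang. Syst.}, 41(4), 2019.

\bibitem{CGIP20}
K.~Chatterjee, A.~K. Goharshady, R.~Ibsen-Jensen, and A.~Pavlogiannis.
Optimal and perfectly parallel algorithms for on-demand data-flow analysis.
In {\em ESOP}, 2020. arXiv:2001.11070.

\bibitem{CGKTZ23}
G.~K. Conrado, A.~K. Goharshady, K.~Kochekov, Y.~C. Tsai, and A.~K. Zaher.
Exploiting the sparseness of control-flow and call graphs for efficient and on-demand algebraic
program analysis. In {\em OOPSLA}, 2023. doi:10.1145/3622868.

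\bibitem{Kochekov26}
K.~Kochekov. {\em Leveraging Graph Decompositions for Faster Program Analysis and Compiler
Optimization}. PhD thesis, HKUST, 2026. arXiv:2612.12706.

\bibitem{LR06}
A.~Lal and T.~Reps. Improving pushdown system model checking. In {\em CAV}, 2006.

\bibitem{BC75}
R.~C. Backhouse and B.~A. Carr\'e. Regular algebra applied to path-finding problems.
{\em J. Inst. Math. Appl.}, 1975.

\bibitem{Tarjan81}
R.~E. Tarjan. Fast algorithms for solving path problems. {\em J. ACM}, 1981.

\bibitem{SKF26}
R.~Samuelson, I.~Kadosh, and J.~Fairbanks. Direct solution of algebraic path problems.
arXiv:2612.32549, 2026.

\bibitem{George73}
A.~George. Nested dissection of a regular finite element mesh. {\em SIAM J. Numer. Anal.}, 1973.

\bibitem{LRT79}
R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan. Generalized nested dissection.
{\em SIAM J. Numer. Anal.}, 1979.

\bibitem{Conway71}
J.~H. Conway. {\em Regular Algebra and Finite Machines}. Chapman and Hall, 1971.

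\bibitem{ET75}
A.~M. Erisman and W.~F. Tinney. On computing certain elements of the inverse of a sparse matrix.
{\em Commun. ACM}, 1975.

\bibitem{DSW16}
J.~Dibbelt, B.~Strasser, and D.~Wagner. Customizable contraction hierarchies.
{\em ACM J. Exp. Algorithmics}, 2016. arXiv:1402.0402.

\bibitem{Ouyang18}
D.~Ouyang, L.~Qin, L.~Chang, X.~Lin, Y.~Zhang, and Q.~Zhu. When hierarchy meets 2-hop-labeling:
Efficient shortest distance queries on road networks. In {\em SIGMOD}, 2018.

\bibitem{RS86}
N.~Robertson and P.~D. Seymour. Graph minors. II. Algorithmic aspects of tree-width.
{\em J. Algorithms}, 1986.

\bibitem{Reed92}
B.~A. Reed. Finding approximate separators and computing tree width quickly. In {\em STOC}, 1992.

\bibitem{BH98}
H.~L. Bodlaender and T.~Hagerup. Parallel algorithms with optimal speedup for bounded treewidth.
{\em SIAM J. Comput.}, 1998.

\bibitem{Bodlaender96}
H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth.
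{\em SIAM J. Comput.}, 1996.

\bibitem{HT84}
D.~Harel and R.~E. Tarjan. Fast algorithms for finding nearest common ancestors.
{\em SIAM J. Comput.}, 1984.

\end{thebibliography}
\end{document}
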